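# The Memory Cost of One-Pass Model Generation for Black Box Real-Time Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The task dependencies of a black box real-time system can be learned from a trace whose messages show no sender or receiver. Feng, Wang, Zheng, Kanajan and Seshia proposed a learner that reads such a trace once and keeps a bounded list of hypotheses. They stated that its output always matches the trace, and that a list of length one finds the most specific hypothesis whenever that hypothesis is unique.

We show that the second statement is false, and determine the cost of repairing it. For $t$ tasks, the worst-case memory required by a one-pass learner with both properties is $t^{2t}2^{\pm O(t)}$ bits. The lower bound allows randomization and unlimited computation. It uses acyclic designs with at most $4t$ edges, conditional messages and overlapping tasks. With a second pass, $O(t^2)$ bits suffice. We also let the learner return up to $\rho\max(k,t)$ dependencies, where $k$ is the fewest that explain the trace. For $1\le\rho\le\gamma t/\log t$, with $\gamma$ a small constant and running time unrestricted, the one-pass memory then lies between $2^{\Omega(t/\rho)}$ and $2^{O((t/\rho)\log^2t)}$ bits.

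## 1. Introduction

An integrator of black box components can observe when tasks run and when messages cross the bus, but may not know which tasks a message connects. A dependency model recovered from these observations is useful if it accounts for everything observed and contains little else. Since a trace grows for as long as the system runs, one would like to maintain the model without storing the trace.

Feng et al. [7] formulated this problem for automotive systems, following Mitchell's version spaces [13]. They proved that finding all most specific hypotheses is NP-hard, and gave an exact exponential algorithm and a heuristic that retains at most $b$ hypotheses. Their Theorem 2 says that the heuristic is correct. Their Theorem 4 says that $b=1$ loses nothing when the exact algorithm converges to a single hypothesis. Together, these statements promise correctness and convergence in one pass with $O(t^2)$ bits.

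In this paper, we give a three-task counterexample to their Theorem 4 and show that the two properties together cost $t^{2t}2^{\pm O(t)}$ bits in the worst case. The obstruction is already present on short traces. For polynomially many periods with at most $t$ messages each, a deterministic learner needs asymptotically as much memory as it takes to record the order of all events. We then determine the trade-off between memory and the number of dependencies returned, up to a factor $O(\log^2t)$ in the exponent. In particular, a correct one-pass learner with polynomial memory can be made to return $\Omega(t^2/\log t)$ dependencies when the unique most specific hypothesis has fewer than $2t$.

Earlier work shows that the boundary sets of a version space can be exponentially large [9], and that they can often be avoided by keeping the data [10]. Later work on real-time traces includes algorithms for mining precedence graphs [11]. The closest lower bounds concern general covering problems. Chitnis et al. [5] bound the space for parameterized hitting set by a reduction in which the end of the stream queries its beginning; we use this standard pattern too. Doron-Arad and Naor [6] prove that online set cover with $m$ sets and polynomial memory has competitive ratio $\Omega(m/\log m)$. Our Theorem 4 adapts their argument and extends it to convergent traces. Encoding each covering constraint by one message cannot give our main bound, because a single message expresses at most $4^t$ different constraints. Theorem 1 instead exploits the competition between the messages of a period. To our knowledge, no memory lower bound was previously known for this learning problem.

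## 2. The Learning Problem

This section fixes the model of [7] and the guarantees that we ask of a learner. Logarithms are to base 2.

### 2.1. Model of Computation

Let $T$ be a set of $t$ tasks. A *pair* is an ordered pair of distinct tasks, and a *graph* is a set of pairs. A *trace* is a sequence of *periods*. A period records the start and end times of its messages and of the tasks that execute. Within a period, each task executes at most once and each pair carries at most one message. As in the worked example of [7], a message may appear some time after its sender ends.

**Definition 1 (Explanation).** For a message $m$, let $A_m$ be the tasks that end before $m$ starts, and $B_m$ the tasks that start after $m$ ends. The pairs in $A_m\times B_m$ are *feasible* for $m$. A graph *explains* a period if the messages can be assigned distinct feasible pairs from the graph. It explains a trace if it explains every period.

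We only consider traces that have an explanation. Our lower bounds use a narrower class. An acyclic graph, or *design*, *generates* a trace if the assignments can be chosen so that, in every period, the executing tasks are exactly the sources of the graph and the receivers of messages.

### 2.2. Basic Definitions

A hypothesis in [7] is a function $d$ from $T\times T$ to a lattice of seven values, and hypotheses are ordered pointwise. The bottom value is $\parallel$ and the top is $\leftrightarrow^?$. Between them, $\rightarrow$ lies below $\rightarrow^?$ and $\leftrightarrow$, while $\leftarrow$ lies below $\leftarrow^?$ and $\leftrightarrow$. The graph of $d$ is

$$E(d)=\{(u,v): u\ne v,\ {\rightarrow}\sqsubseteq d(u,v),\ {\leftarrow}\sqsubseteq d(v,u)\}.$$

Matching is described informally in [7]. We make it precise as follows, in agreement with the placement of question marks in the worked example there.

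**Definition 2 (Matching).** A hypothesis $d$ *matches* a trace if $E(d)$ explains it and, whenever $d(u,v)\in\{\rightarrow,\leftarrow,\leftrightarrow\}$, task $v$ executes in every period in which $u$ does.

Given a trace and a graph $E$, let $d_E(u,v)$ be $\parallel$, $\rightarrow$, $\leftarrow$ or $\leftrightarrow$ according to which of $(u,v)$ and $(v,u)$ lie in $E$. Add a question mark to the arrow if $u$ ever executes without $v$.

Then $E(d_E)=E$, and $d_E$ matches exactly when $E$ explains the trace. Every matching $d$ satisfies $d_{E(d)}\sqsubseteq d$. Moreover, $d_E\sqsubseteq d_{E'}$ exactly when $E\subseteq E'$. Hence the most specific matching hypotheses are the functions $d_E$ for the inclusion-minimal explanations $E$.

The question marks can be tracked with $t^2$ bits, so we work with graphs from now on. The weight that [7] assigns to $d_E$ lies between $2|E|$ and $9|E|$.

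### 2.3. Problem Formulation

A *one-pass learner* reads the periods in order and then returns a graph. Its *memory* is the largest number of bits retained between periods. Its computation is unrestricted.

**Definition 3 (Guarantees).** A trace *converges* to $G$ if $G$ is its only minimal explanation. A learner is

- *correct* if its output explains the trace;
- *convergent* if it returns $G$ whenever the trace converges to $G$;
- *$\rho$-precise* if it returns at most $\rho\max(k,t)$ pairs, where $k$ is the least size of an explanation.

A randomized learner must meet each guarantee with probability at least $2/3$ on each trace.

A design without isolated tasks has at least $t/2$ edges. On its traces, a $\rho$-precise output is therefore at most $2\rho$ times the size of the design.

## 3. The Constructions

We describe two learners, and then the traces used against all learners. The proofs follow in Section 4.

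### 3.1. Demand-Guided Learning

Each set $Q$ of messages in a period gives a *demand* $(S,c)$, where

$$S=\bigcup_{m\in Q}A_m\times B_m,\qquad c=|Q|.$$

By Hall's theorem, $E$ explains a trace if and only if $|E\cap S|\ge c$ for all its demands.

The sets $B_m$ of a period are nested. Thus $S$, viewed as a $t\times t$ zero-one matrix, has nested rows. We call such a graph a *staircase*. After sorting rows and columns by decreasing size, its entries form a region in the upper left corner, bounded by a monotone lattice path.

The *table learner* stores, for every staircase $S$, the largest $c$ for which it has seen the demand $(S,c)$.

### 3.2. Learning with Less Memory

The *sketch learner* stores nothing about a demand whose staircase contains a large square. It meets all such demands with one sparse graph. The other demands lie in a few rows and columns and can be compressed. The doubling rule below comes from online set cover [1], and the use of residual demands from knapsack-cover inequalities [3].

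Let $\kappa$ be a power of two with $16\le\kappa\le t/\log t$. Put $L=\lceil3\log t\rceil$ and $w=\kappa L$. The learner uses a fixed family $\Phi$ of maps $\varphi:T\to\{1,\dots,\kappa\}$, supplied by Lemma 4. The fibers of a map are its *blocks*.

A *line* is either a row, consisting of all pairs with a given sender, or a column, consisting of all pairs with a given receiver. The *position* of a pair on a line is its other task. Each of the $2t$ lines $\ell$ has a *rate* $y_\ell$, initially $8/\kappa$. We write $y(\Lambda)$ for the total rate of a set $\Lambda$ of lines.

Each demand $(S,c)$ is handled as follows.

1. Let $H_0$ be the union of the lines of rate 1. Put $S'=S\setminus H_0$ and $c'=c-|S\cap H_0|$. If $c'\le0$, stop.
2. Sort the rows and columns of the staircase $S'$. Let $\sigma$ be the side of its largest full upper left square, and $\Lambda$ the $2\sigma$ lines of this square. These lines cover $S'$.
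3. If $\sigma<w$, record a sketch for every $\varphi\in\Phi$, and stop.
4. If $w\,y(\Lambda)\ge4c'$, stop.
5. Double the rate of every line in $\Lambda$, and return to step 1.

To form a sketch, partition $S'$ into pieces $P_\ell$ for $\ell\in\Lambda$. A pair goes to its row if that row is in $\Lambda$, and to its column otherwise. The positions of a row piece form an initial segment of the column order. Those of a column piece form an initial segment of the row order with its first $\sigma$ entries deleted.

In each of these two orders, *mark* the first $L$ tasks of every block, or all of them if there are fewer. Let $P_\ell^*$ be the pairs of $P_\ell$ whose positions are marked in the relevant order. The *sketch* consists of $c'$, $\Lambda$, the sizes $|P_\ell|$ and the sets $P_\ell^*$.

The *credit* of a graph $X$ on $\ell$ is $|P_\ell|$ if $\ell\subseteq X$, and $|X\cap P_\ell^*|$ otherwise. The graph *satisfies* the sketch if its credits sum to at least $c'$.

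At the end, the learner returns $H_0\cup H_1\cup H_2$. Here $H_0$ is the final union of the lines of rate 1, and $H_1$ is obtained from the final rates by Lemma 3. The graph $H_2$ is a smallest one that, for some $\varphi\in\Phi$, satisfies every sketch recorded for $\varphi$.

### 3.3. A Simple Example

Take tasks $u,u',v$ and the design with the single edge $(u,v)$. All three tasks execute in both of the following periods.

- In the first, $u$ and $u'$ end, a message is sent, and $v$ starts.
- In the second, $u$ ends, a message is sent while $u'$ is still running, and $v$ starts.

The algorithm of [7] holds hypotheses with the following graphs.

| | No bound | Bound 1 |
|---|---|---|
| After period 1 | $\{(u,v)\}$ and $\{(u',v)\}$ | $\{(u,v),(u',v)\}$ |
| After period 2 | $\{(u,v)\}$ | $\{(u,v),(u',v)\}$ |

Without a bound, the second hypothesis grows to $\{(u,v),(u',v)\}$ and is deleted as redundant. The algorithm therefore converges, but bound 1 gives a different answer. This contradicts Theorem 4 of [7] and the lemma before it. The proof of that lemma overlooks the deletion of redundant hypotheses.

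### 3.4. A Family of Hard Traces

Fix a *root* task $r$ and let $R=\{(r,v):v\ne r\}$. We first define two kinds of test period. In both, $x\ne r$, and $C$ is a nonempty subset of $T\setminus\{r,x\}$.

- In $\pi(x)$, task $r$ runs, one message is sent, and $x$ runs. A graph explains it exactly when it contains $(r,x)$.
- In $\pi(x,C)$, task $r$ runs, $|C|+1$ messages are sent, $x$ runs, one more message is sent, and the tasks of $C$ run. The first $|C|+1$ messages use up all pairs from $r$ to $C\cup\{x\}$. A graph therefore explains the period exactly when it contains those pairs and a pair from $x$ to $C$.

For a design $G\supseteq R$, let $J(G)$ consist of all periods $\pi(x)$ and the periods $\pi(x,\{v\})$ with $(x,v)\in G\setminus R$. This trace has $|G|$ periods. Its explanations are exactly the graphs containing $G$, and each acyclic one generates it.

Now let $t\ge9$, $h=\lfloor t/3\rfloor-1$ and $q=2h$. Fix a set $V_0$ of $t-1-3h\ge2$ tasks other than $r$.

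**Definition 4 (Schedule).** A *schedule* $z$ consists of a partition $V_1,\dots,V_q$ of the remaining $3h$ non-root tasks, and pairwise disjoint sets $U_1,\dots,U_q$, such that:

1. $(|V_j|,|U_j|)$ is $(2,1)$ for $j\le h$ and $(1,2)$ for $j>h$;
2. $U_1\subseteq V_0$, and $U_j\subseteq V_0\cup\dots\cup V_{j-2}$ for $j\ge2$.

The period $p_z$ begins with the execution of $r$. In round 0, $|V_0|+1$ messages are sent and then the tasks of $V_0$ start. In round $j=1,\dots,q$, first $|V_j|$ messages are sent, then the tasks of $V_j$ start, and then the tasks of $U_j$ end. Finally, all unfinished tasks end. There are $t$ messages in total.

We associate two graphs with $z$:

$$S_z=\bigcup_{1\le i<j\le q}U_i\times V_j,\qquad
K_z=\bigcup_{j=1}^{q}(U_j\times V_j)\ \cup\ \bigcup_{j=2}^{q}(U_j\times V_{j-1}).$$

The pairs outside $R$ that are feasible for some message of $p_z$ are exactly those of $S_z$. The pairs of $K_z$ narrowly fail to be feasible.

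By condition 1, $|K_z|=8h$. By condition 2, each pair in $K_z\cup S_z$ leads from some $V_i$ to some $V_j$ with $i<j$. Thus $R\cup K_z\cup S_z$ is acyclic.

**Definition 5 (Type).** Let $\alpha(u)=1/|U_j|$ for $u\in U_j$ and $\beta(v)=1/|V_j|$ for $v\in V_j$, where $1\le j\le q$. Both functions are zero elsewhere. The *type* of $z$ is $(\alpha,\beta)$.

Let $\mathcal Z$ be a largest set of schedules of one type, and put $N=|\mathcal Z|$.

## 4. Properties of One-Pass Learners

The first lemma says that the pairs $(K_z,S_z)$ form a large set-pair system in the sense of Bollobás [2]. Fixing a type so that inequalities become equalities is a familiar device from Sperner capacity [8].

**Lemma 1.** We have $N\ge t^{2t}2^{-O(t)}$. For $z,z'\in\mathcal Z$, the graphs $K_z$ and $S_{z'}$ are disjoint if and only if $z=z'$.

*Proof.* There are $(3h)!/2^h$ choices of $V_1,\dots,V_q$. Choose $U_1,U_2,\dots$ in order. There is at least one choice of $U_1$. The number of tasks available for $U_j$ is at least

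- $2+2(j-2)-(j-1)=j-1$, for $2\le j\le h$;
- $2+2(h-1)-h=h\ge2$, for $j=h+1$;
- $2+2h+(i-2)-h-2(i-1)=h-i+2$, for $j=h+i$ with $2\le i\le h$.

The sets $U_j$ can therefore be chosen in at least $(h-1)!\prod_{a=2}^h\binom a2\ge((h-1)!)^3/2^h$ ways. There are at most $9^t$ types, so

$$N\ge\frac{(3h)!\,((h-1)!)^3}{4^h\,9^t}=t^{2t}2^{-O(t)}.$$

The graphs $K_z$ and $S_z$ are disjoint by definition. Conversely, suppose that $K_z\cap S_{z'}=\varnothing$. Write $U_j,V_j$ for the sets of $z$ and $U'_j,V'_j$ for those of $z'$. Put $\mathrm{end}(u)=j$ for $u\in U'_j$ and $\mathrm{start}(v)=j$ for $v\in V'_j$, where $1\le j\le q$. Since the types agree, these functions are defined on $U_1\cup\dots\cup U_q$ and $V_1\cup\dots\cup V_q$, respectively. Disjointness says that

$$\mathrm{start}(v)\le\mathrm{end}(u)\quad\text{for all }(u,v)\in K_z.\tag{1}$$

Now

$$\sum_{j=1}^q\frac1{|U_j||V_j|}\sum_{u\in U_j,\,v\in V_j}\bigl(\mathrm{end}(u)-\mathrm{start}(v)\bigr)
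=\sum_u\alpha(u)\,\mathrm{end}(u)-\sum_v\beta(v)\,\mathrm{start}(v).$$

Because $(\alpha,\beta)$ is also the type of $z'$, both sums on the right equal $1+\dots+q$. Every term on the left is nonnegative by (1), so every term is zero. Thus $\mathrm{end}$ on $U_j$ and $\mathrm{start}$ on $V_j$ take one common value $f(j)$.

The function $\mathrm{start}$ takes all values $1,\dots,q$, so $f$ is a permutation. Applying (1) to $U_j\times V_{j-1}$ gives $f(j-1)\le f(j)$. Hence $f$ is the identity, and $z=z'$. □

**Lemma 2.** Every explanation of $p_z$ meets $S_z$. Every design that contains $R$ and meets $S_z$ generates $p_z$.

*Proof.* There are $t$ messages and only $t-1$ pairs in $R$, which proves the first claim.

For the second, let the design contain $(u,v)\in U_i\times V_j$ with $i<j$. Assign one message of round $j$ to $(u,v)$, and the extra message of round 0 to $(r,v)$. Assign the remaining messages of each round to the pairs $(r,x)$, where $x\ne v$ starts in that round. These pairs are distinct and feasible. Every task except the unique source $r$ receives a message. □

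We use the one-way lower bound for the index problem [12]. One player holds a subset $Y$ of an $n$-element set and another holds an element $z$. A single message that lets the second player decide whether $z\in Y$, with error at most $1/3$, needs $\Omega(n)$ bits.

**Theorem 1 (Cost of convergence).** Let $t\ge9$ and $1\le n\le N$. Consider the traces with at most $n+4t$ periods and at most $t$ messages per period that are generated by designs with at most $4t$ edges. A one-pass learner that is correct and convergent on these traces needs

1. $\Omega(n)$ bits of memory, even if it is randomized;
2. at least $\log\binom Nn$ bits, if it is deterministic.

In particular, without a limit on trace length it needs $t^{2t}2^{-O(t)}$ bits.

*Proof.* For $Y\subseteq\mathcal Z$ and $z\in\mathcal Z$, put $G_z=R\cup K_z$. Then $|G_z|=t-1+8h<4t$. Let $I(Y,z)$ consist of the periods $p_{z'}$ for $z'\in Y$, followed by $J(G_z)$. Every explanation of this trace contains $G_z$. Lemmas 1 and 2 give two cases.

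- If $z\notin Y$, then $G_z$ generates the trace. Hence the trace converges to $G_z$.
- If $z\in Y$, then $G_z$ does not explain $p_z$. However, for every $e\in S_z$, the graph $G_z\cup\{e\}$ is acyclic and generates the trace.

For $|Y|\le n$, both cases belong to the stated class. The learner must return $G_z$ in the first case and something else in the second.

For part 1, restrict $Y$ and $z$ to a fixed $n$-element subset of $\mathcal Z$. The first player runs the learner on the periods of $Y$ and sends its memory. The second continues with $J(G_z)$ and compares the output with $G_z$. This solves the index problem.

For part 2, let $Y\ne Y'$ be $n$-element subsets of $\mathcal Z$, and take $z\in Y\setminus Y'$. The continuation $J(G_z)$ must produce different outputs after $Y$ and after $Y'$. So all $\binom Nn$ subsets lead to different memory states. □

For $n=2^{o(t\log t)}$, part 2 gives at least $n\log(N/n)\ge(2-o(1))\,nt\log t$ bits. The order of all events in a period with at most $t$ messages on one bus can be recorded in $2t\log t+O(t)$ bits. So, when $n/t\to\infty$, a deterministic learner gains asymptotically nothing in the worst case over recording these orders.

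A list of $b$ hypotheses occupies $O(bt^2)$ bits. Therefore no choice of weights or merging rule repairs the heuristic of [7] unless $b\ge t^{2t}2^{-O(t)}$.

**Theorem 2 (Tightness).** For each of the following problems, the least worst-case memory of a one-pass algorithm, deterministic or randomized, is $t^{2t}2^{\pm O(t)}$ bits:

- correct and convergent learning;
- returning one most specific hypothesis, or all of them;
- returning the least upper bound of all most specific hypotheses;
- deciding whether the trace converges.

*Proof.* A staircase is determined by two orders of $T$ and a lattice path, so there are at most $(t!)^24^t$ staircases. Each entry stored by the table learner is at most $t^2$. The table thus occupies at most $t^{2t}2^{O(t)}$ bits. It determines all explanations, and so, with the $t^2$ bits of Section 2.2, solves every problem listed.

A solution to any of the first three items yields a correct and convergent learner, so Theorem 1 applies. For the last, $I(Y,z)$ converges if $z\notin Y$. If $z\in Y$, the graphs $G_z\cup\{e\}$ with $e\in S_z$ are distinct minimal explanations, and $|S_z|\ge2$. Deciding convergence therefore solves the index problem too. □

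**Theorem 3 (Two passes).** With $O(t^2)$ bits of memory and polynomial time per period, a deterministic learner can be convergent in one pass, or correct and convergent in two passes.

*Proof.* Call a pair $e$ *forced* if the complete graph without $e$ fails to explain some period. The set $F$ of forced pairs can be accumulated in one pass by bipartite matching. Every explanation contains $F$. If the trace converges to $G$, every explanation contains $G$, so all pairs of $G$ are forced and $F=G$. Returning $F$ is thus convergent.

In a second pass, test whether $F$ explains the trace. Return $F$ if it does, and the complete graph otherwise. □

We next allow extra dependencies. In the $p$-party disjointness problem, the players hold subsets of an $n$-element set. The subsets are either pairwise disjoint, or share one common element and are otherwise disjoint. A one-way protocol that distinguishes these cases with sufficiently small constant error communicates $\Omega(n/p)$ bits in total [4].

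The random sets and the players' constraints in the next proof follow Doron-Arad and Naor [6]. We repeat their construction over many senders, and add a final step that makes the trace converge.

**Theorem 4 (Cost of precision).** There is a constant $\gamma>0$ such that the following holds for large $t$ and $1\le\rho\le\gamma t/\log t$. Suppose that a randomized one-pass learner is correct on all traces generated by designs, and is $\rho$-precise on those that converge to a graph with fewer than $2t$ edges. Then it needs $2^{\Omega(t/\rho)}$ bits of memory.

*Proof.* Put $g=\lceil8\rho\rceil$, $\lambda=\lfloor(t-1)/g\rfloor-1$, $n=\lfloor2^{\lambda/2}\rfloor$ and $p=3g$. Among the non-root tasks choose $g$ *senders* and, disjointly, $\lambda$ groups of $g$ *receivers*. We have $\lambda g\ge t-2g\ge t/2$.

Choose sets $W_1,\dots,W_n$ independently, each containing one uniformly random receiver from every group. By the inequality of arithmetic and geometric means, a fixed set of at most $\lambda g/2$ receivers contains $W_a$ with probability at most $2^{-\lambda}$. Since

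$$2^{\lambda g}\,n^p\,2^{-\lambda p}\le2^{-\lambda g/2}<1,$$

we can fix the sets so that any $p$ of them, with distinct indices, cover more than $\lambda g/2$ receivers. Let $G_a$ consist of $R$ and all pairs from a sender to $W_a$. It is acyclic and has fewer than $2t$ edges.

Let player $i$ hold $Y_i\subseteq\{1,\dots,n\}$. A player with an empty set announces that the sets are disjoint, so assume that none is empty. Player $i$ presents $\pi(x,C)$ for every sender $x$ and every set $C$ of receivers that meets all $W_a$ with $a\in Y_i$.

In any explanation of these periods, the out-neighbors of $x$ include a whole set $W_a$ with $a\in Y_i$. Otherwise the receivers that are not out-neighbors of $x$ would form one of the sets $C$.

Let $I$ be the concatenation of the players' periods.

- Suppose that $a$ lies in every $Y_i$. Then $G_a$ generates $I$ followed by $J(G_a)$, and this trace converges to $G_a$. With probability at least $2/3$, the output has at most $2\rho t$ edges.
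- Suppose that the $Y_i$ are disjoint. Then every explanation of $I$ has more than $g\cdot\lambda g/2\ge2\rho t$ edges. For every $a$, the trace $I$ followed by $J(G_a)$ is generated by $R$ together with all pairs from senders to receivers. With probability at least $2/3$, the output has more than $2\rho t$ edges.

The players run $O(t)$ independent copies of the learner and pass their memories along. For each $a$, the last player continues all copies from the end of $I$ with $J(G_a)$. This player reports a common element if, for some $a$, most outputs have at most $2\rho t$ edges. A Chernoff bound and a union bound over $n\le2^t$ indices make the error an arbitrarily small constant.

With memory $s\ge1$, the protocol communicates $O(pts)$ bits. Hence $s=\Omega(n/(p^2t))=\Omega(n/t^3)$. Finally, $\lambda\ge t/(18\rho)$. Taking $\gamma=1/216$ gives $s=\Omega(2^{t/(72\rho)})$. □

For any fixed polynomial memory bound, we may take $\rho$ to be a sufficiently small multiple of $t/\log t$. A correct one-pass learner with that memory then returns $\Omega(t^2/\log t)$ dependencies, with probability greater than $1/3$, on some trace that converges to fewer than $2t$. This includes the heuristic of [7] with any polynomial bound.

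It remains to show that the exponent $t/\rho$ is nearly attained on all traces, however many messages a period contains. We use the parameters of Section 3.2 and two Chernoff bounds [14]. A sum of independent zero-one variables with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. It is at least $6\mu$ with probability at most $2^{-6\mu}$.

**Lemma 3.** For any rates in $[8/\kappa,1]$, there is a graph $H_1$ with at most $t\sum_\ell y_\ell$ edges and the following property. Let $A,B\subseteq T$ be disjoint with $|A|=|B|=\sigma\ge w$, and let $\Lambda$ consist of the rows of $A$ and the columns of $B$. Then $|H_1\cap(A\times B)|\ge\sigma\,y(\Lambda)/4$.

*Proof.* Include each pair independently, with probability equal to the average of the rates of its two lines. The expected size is at most $\frac t2\sum_\ell y_\ell$, so the size bound fails with probability at most $1/2$.

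The expected number of edges in $A\times B$ is $\mu=\sigma y(\Lambda)/2\ge8\sigma^2/\kappa\ge8\sigma L$. The requirement for $A,B$ fails with probability at most $e^{-\sigma L}\le t^{-3\sigma}$. Summing over $\sigma$ and the at most $t^{2\sigma}$ choices of $A,B$ gives at most $1/(t-1)<1/2$. □

Call $\varphi$ *good* for a graph $G$ if both of the following hold:

- every block has at most $6t/\kappa$ tasks;
- on every line with at most $\kappa$ edges of $G$, at most $L$ of these edges have their positions in any one block.

**Lemma 4.** There is a family $\Phi$ of at most $t^2$ maps that contains a good map for every graph.

*Proof.* Fix $G$ and choose $\varphi$ uniformly at random. Since $t/\kappa\ge\log t$, a given block is too large with probability at most $t^{-6}$. A given line and block violate the second condition with probability at most

$$\binom{\kappa}{L+1}\kappa^{-(L+1)}\le\frac1{(L+1)!}\le t^{-3}.$$

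Thus $\varphi$ fails to be good with probability at most $t^{-5}+2/t\le1/2$. All of $t^2$ independent maps fail with probability at most $2^{-t^2}$, and there are fewer than $2^{t^2}$ graphs. □

**Theorem 5 (Attainable precision).** For $1\le\rho\le t$, there is a deterministic one-pass learner with $2^{O((t/\rho)\log^2t)}$ bits of memory that is correct and $\rho$-precise on every trace having an explanation.

*Proof.* If $\rho<100\log t$, use the table learner and return a smallest explanation. Its memory is $2^{O(t\log t)}$, which is within the bound. Otherwise use the sketch learner, with $\kappa$ the least power of two that is at least $50t/\rho$. Then $16\le\kappa\le t/\log t$.

Let $G$ be a smallest explanation, with $k$ edges, and put $\deg(\ell)=|G\cap\ell|$. The degrees sum to $2k$. Whenever a demand is examined,

$$|G\cap S'|\ge c-|S\cap H_0|=c'.\tag{2}$$

*Rates.* A line in $\Lambda$ meets $S'$, so its rate is a power of two below 1. Hence rates never exceed 1, and each line is doubled at most $\log t$ times. In particular, the handling of every demand terminates.

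Since $\Lambda$ covers $S'$, inequality (2) shows that step 5 raises the total rate by

$$y(\Lambda)<\frac{4c'}w\le\frac4w\sum_{\ell\in\Lambda}\deg(\ell).$$

The final rates therefore satisfy

$$\sum_\ell y_\ell\le\frac{16t}\kappa+\frac{8k\log t}w\le\frac{16t+3k}\kappa.\tag{3}$$

*Sketches.* Let $\varphi\in\Phi$ be good for $G$, and build a graph $X$ as follows. Include every line of degree greater than $\kappa$. On every other line, include each pair whose position shares a block with the position of an edge of $G$ on that line. Each line contributes at most $6t\deg(\ell)/\kappa$ pairs, so $|X|\le12kt/\kappa$.

We claim that, in every sketch for $\varphi$, the credit of $X$ on $\ell$ is at least $|G\cap P_\ell|$. This is clear if $\ell\subseteq X$. Otherwise $\deg(\ell)\le\kappa$. Consider a block containing the positions of $j\ge1$ edges of $G\cap P_\ell$. Then $j\le L$. The positions of $P_\ell$ form an initial segment, so they include the first $j$ tasks of this block in the relevant order. These tasks are marked, and their pairs on $\ell$ lie in $X$. Summing over blocks proves the claim.

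By (2), $X$ satisfies every sketch for $\varphi$. Hence $H_2$ exists and $|H_2|\le12kt/\kappa$.

*Precision.* Each of $H_0$ and $H_1$ has at most $t\sum_\ell y_\ell$ edges. By (3), the output has size at most

$$\frac t\kappa(32t+18k)\le\frac{50t}\kappa\max(k,t)\le\rho\max(k,t).$$

*Correctness.* Take a demand, and consider $S'$ and $c'$ at the moment its handling stopped. The graph $H_0$ only grows, so the output contains $S\setminus S'$. It suffices to find $c'$ edges of the output in $S'$.

- If handling stopped in step 1, then $c'\le0$.
- If it stopped in step 3, then $H_2$ satisfies one of its sketches. The credit on $\ell$ never exceeds $|H_2\cap P_\ell|$, and the pieces partition $S'$. So $|H_2\cap S'|\ge c'$.
- If it stopped in step 4, then $S'$ contains a square $A\times B$ of side at least $w$. The sets $A$ and $B$ are disjoint, because a pair consists of distinct tasks. Rates only grow, so Lemma 3 gives at least $w\,y(\Lambda)/4\ge c'$ edges of $H_1$ in this square.

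All demands are met, so the output explains the trace.

*Memory.* A sketch is described by $c'$, two ordered lists of at most $w$ marked tasks, and the names of fewer than $2w$ lines with their sizes $|P_\ell|$ and $|P_\ell^*|$. This suffices because the positions of $P_\ell^*$ form an initial segment of one of the lists. The description has $O(w\log t)$ bits.

The learner keeps the rates, and one bit for each map and each possible description. The total is $2^{O(w\log t)}=2^{O((t/\rho)\log^2t)}$ bits. □

## 5. Conclusion

In one pass, a learner that always explains its trace and finds the most specific model whenever it is unique needs $t^{2t}2^{\pm O(t)}$ bits in the worst case. Accepting a factor $\rho\le\gamma t/\log t$ over $\max(k,t)$ dependencies lowers the logarithm of the memory to between $\Omega(t/\rho)$ and $O((t/\rho)\log^2t)$. When the trace can be read twice, the guarantees sought in [7] are available with quadratic memory and polynomial time.

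The factor $\log^2t$ between the two exponents remains open, and we make no claim that the table and sketch learners are fast. Our lower bounds also use conditional messages and adversarially ordered periods. It would be useful to know the memory required when every design edge carries a message in every period, or when periods are drawn independently at random.
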